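# Every Bandit Policy Can Be Batched

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that any multi-armed bandit policy can be turned into an anytime batched policy whose expected regret is at most $1+\varepsilon$ times its own, on every instance and at every horizon. If the original policy has regret $O(T^\beta)$ for some $\beta<1$, the expected number of batches is of order $\log\log T$ plus the logarithm of its regret. Thus $O(\log\log T)$ batches suffice for every policy with polylogarithmic regret. For asymptotically optimal policies, the leading constant does not grow with the number of arms. We then find the exact price of batching policies that learn only on some instances. If an additional regret $f(T)=o(\log T)$ is allowed, the worst such policy needs asymptotically $c(\nu)\int^T dt/(tf(t))$ batches, where $c(\nu)$ is the Lai–Robbins constant of the instance. Finally, we show that in structured bandits the batch complexity can fall to $\Theta(\log^*T)$, and no further.

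## 1 Introduction

Bandit policies are usually designed for an agent who sees each reward before her next decision. In clinical trials and online experiments, outcomes arrive in groups and every round of feedback is expensive. An experimenter may already have a policy that she trusts, because it uses her prior or exploits relations between the arms. She then wants to know how many rounds of feedback she needs in order to keep its performance.

Perchet et al. [21] and Gao et al. [4] studied the number of batches needed for the classical regret rates when the horizon $T$ is known. Karpov and Zhang [15] obtained comparable trade-offs for a two-armed variant of Thompson sampling, and Karbasi et al. [14] ran $K$-armed Thompson sampling in $O(K\log T)$ batches. Kalkanlı and Özgür [12], whose work is our starting point, gave an anytime version of Gaussian Thompson sampling with regret $O(\log T)$ on each instance and $O(\sqrt{KT\log T})$ in the worst case. It uses only $O(K\log\log T)$ batches in expectation. Their companion paper [13] studies almost sure guarantees. Jin et al. [10] designed an anytime policy that is asymptotically optimal with slightly more than $\log\log T$ batches, and proved that $O(\log\log T)$ batches cannot give exact asymptotic optimality. Recent work treats memory constraints [9] and adversarially chosen batches [22]. Each of these upper bounds analyzes a particular algorithm and compares its regret with a known rate.

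We ask whether the phenomenon found in [12] holds for all policies, with the regret of the sequential policy itself as the benchmark. Their batch bound suggests this question, because its form is essentially $\sum_i\log \mathbb E[N_i(T)]$, summed over the *suboptimal* arms. The optimal arm is played about $T$ times and yet does not contribute $\log T$. Their mechanism reads the confidence of the posterior from its random actions. An arbitrary policy offers no such signal, and it may abandon its favorite arm at any moment.

Our main contribution is a reduction that needs only black-box access to the policy. It multiplies the expected number of pulls of each suboptimal arm by a factor arbitrarily close to one, with no additive term and no assumption on the policy. Every expected regret guarantee therefore survives, whether it is minimax, instance-dependent or Bayesian. If the policy has regret $O(T^\beta)$ with $\beta<1$, the reduction satisfies a batch bound of the form found in [12]. Without that assumption we determine the trade-off between additional regret and batches, including its constant. To the best of our knowledge, these are the first doubly logarithmic batch bounds that apply to arbitrary policies.

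The reduction simulates the policy on stored rewards, a device used for delayed feedback by Joulani et al. [11] and Mandel et al. [19]. Enlarging each store geometrically, as in [2, 14], gives $O(K\log T)$ batches. The new step is to multiply the store by an *independent* e-value [23] for the hypothesis that the arm is suboptimal. Independence makes this nearly free in expectation. The change-of-measure argument of Lai and Robbins [17] then serves as an upper-bound tool: a policy that learns must explore enough for the e-value of the best arm to grow polynomially.

## 2 Problem Formulation

### 2.1 Notations

Logarithms are natural unless a base is shown, and $\log^*T$ is the number of times $\log$ must be applied to $T$ to reach a value at most one. We write $x_+=\max(x,0)$, $\delta_y$ for the point mass at $y$, and $\mathrm{KL}$ for relative entropy. Real-valued times are rounded down in pull counts and regrets.

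### 2.2 Batched Multi-Armed Bandit

An instance $\nu=(\nu_1,\dots,\nu_K)$, $K\ge2$, consists of distributions on $[0,1]$ with means $\mu_i$. Each pull of arm $i$ returns an independent draw from $\nu_i$. In the analysis we label the arms so that $\mu_1$ is largest, and set $\Delta_i=\mu_1-\mu_i$ and $\Delta=\min_{i\ge2}\Delta_i$. We call $\nu$ *regular* if $\Delta>0$ and $\mu_1<1$.

Let $N_i(T)$ be the number of pulls of arm $i$ up to time $T$, and let $R(T)=\sum_i\Delta_iN_i(T)$. A sequential policy $\pi$ may use all earlier rewards and a random seed. We denote its counts and regret by $N_i^\pi$ and $R^\pi$, and put
$$m_i(T)=\mathbb E[N_i^\pi(T)].$$

A batched policy has end points $0=T_0<T_1<\cdots$. The end point $T_j$ and all actions in $(T_{j-1},T_j]$ are determined by the seed and the rewards up to time $T_{j-1}$. The batch complexity is $B(T)=\min\{j:T_j\ge T\}$. None of our batched policies knows $T$.

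For a distribution $P$ on $[0,1]$, let $d(P,x)$ be the infimum of $\mathrm{KL}(P,Q)$ over distributions $Q$ on $[0,1]$ with mean at least $x$. The Lai–Robbins constant [17, 3] of a regular instance is
$$c(\nu)=\sum_{i\ge2}\frac{\Delta_i}{d(\nu_i,\mu_1)}\in(0,\infty).$$

## 3 Batched Simulation

The agent labels each pull in advance as a *main* pull or a *side* pull. Main rewards are stored and passed to a simulated copy of $\pi$. Side rewards are never shown to $\pi$.

When $\pi$ requests an arm that has no unused main reward, we say that this arm *stalls*. The *simulated time* of the stall is the index $t$ of the request. If the stalled arm is $i$, the *count* of the stall is $N_i^\pi(t)$, which includes the pending request.

Suppose that $H_i$ side rewards of arm $i$ have been observed. Let $S_{ij}(h)$ be the sum of the first $h$ side rewards of arm $i$ minus the corresponding sum for arm $j$. The *score* of arm $i$ is
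$$V_i=\min_{j\ne i}\ \sum_{h=1}^{\min(H_i,H_j)}\frac{\exp\big(S_{ij}(h)_+^2/(2h)\big)}{2h(h+1)}.\tag{1}$$
It is large only if the side rewards indicate that arm $i$ beats every other arm.

> **Algorithm 1: Batched Simulation**
>
> **Input:** a sequential policy $\pi$ and $\varepsilon\in(0,1]$.
>
> **Repeat:**
>
> 1. **Simulate.** Answer the requests of $\pi$ with unused main rewards, in order, until an arm stalls. Let $t$ be the simulated time.
> 2. **Score.** Compute $V_1,\dots,V_K$ from the side rewards observed so far.
> 3. **Play one batch.** For every arm $i$, make just enough new pulls to bring its total number of main pulls to at least $\lfloor(1+\varepsilon+\varepsilon V_i)N_i^\pi(t)\rfloor$, and its total number of side pulls to at least $\lfloor\varepsilon N_i^\pi(t)\rfloor$.
> 4. **Observe** the rewards of the batch.

Every batch is finite and contains a main pull of the stalled arm.

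If $\pi$ hardly explores, Algorithm 1 collects few side rewards. For that case we use an *audited* version, which buys its side rewards from a separate regret budget $f$. It is specified in Appendix C.

## 4 Main Results

We begin with the regret.

**Theorem 1.** *For every policy $\pi$, every instance, every $T$ and every suboptimal arm $i$, Algorithm 1 satisfies*
$$\mathbb E[N_i(T)]\le(1+3\varepsilon)\,m_i(T).\tag{2}$$
*In particular, $\mathbb E[R(T)]\le(1+3\varepsilon)\mathbb E[R^\pi(T)]$.*

Integrating (2) gives the same comparison for the Bayesian regret under any prior.

To bound the expected number of batches, we need $\pi$ to learn on $\nu$ and on $K-1$ neighboring instances.

**Assumption L.** There are $G\ge1$, $\beta\in[0,1)$, $\kappa\ge1$, $\gamma\in(0,1]$ and distributions $Q_2,\dots,Q_K$ on $[0,1]$ with the following properties.

- Each $Q_i$ has mean at least $\mu_1+\gamma$, and $\nu_i\ll Q_i$ with $\int(d\nu_i/dQ_i)^2\,dQ_i\le e^{\kappa\Delta_i^2}$.
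- For all $t$, $\mathbb E[R^\pi(t)]\le Gt^\beta$ on $\nu$ and on each instance $\nu^{(i)}$ obtained by replacing $\nu_i$ with $Q_i$.

The first property can be met on every regular instance by mixing $\nu_i$ with $\delta_1$. Hence the assumption holds on all regular instances whenever $\pi$ has regret $O(t^\beta)$ on every instance. For Bernoulli arms with means in $[1/4,3/4]$, the Bernoulli distribution with mean $\mu_1+\Delta/4$ gives $\kappa=15$ and $\gamma=\Delta/4$. The algorithm uses none of these constants.

**Theorem 2.** *Algorithm 1 has the following batch complexity.*

*(a) For every policy and every instance, $B(T)\le K+K\log_{1+\varepsilon}(1+T/K)$.*

*(b) Let $\nu$ be regular and let Assumption L hold. Put*
$$\rho=\frac{\varepsilon(1-\beta)}{64\kappa},\qquad \Lambda=\log\frac{GK}{\rho\gamma\Delta}.$$
*Then for $T\ge3$,*
$$\mathbb E[B(T)]\le K+\sum_{i\ge2}\log_{1+\varepsilon}\big(1+m_i(T)\big)+\frac C\rho\Big(\log\log T+\frac\Lambda\varepsilon\Big).\tag{3}$$

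*(c) Suppose in addition that, for each $i\ge2$, $m_i(t)=O(\log t)$ and $N_i^\pi(t)/\log t$ converges in probability to a positive constant. Then*
$$\limsup_{T\to\infty}\frac{\mathbb E[B(T)]}{\log\log T}\le\frac C\rho.$$

*Here $C$ is an absolute constant.*

The condition in (c) holds for asymptotically optimal policies. Indeed, the Lai–Robbins lower bound on $N_i^\pi(t)/\log t$ holds in probability, and a matching upper bound on the mean forces convergence.

For example, let $\pi$ be Thompson sampling with Beta priors [1, 16]. Algorithm 1 keeps its $O(\sqrt{KT\log T})$ worst-case regret and is within $1+3\varepsilon$ of the Lai–Robbins bound on Bernoulli instances. For means in $[1/4,3/4]$, it uses asymptotically at most $C\varepsilon^{-1}\log\log T$ batches, with $C$ absolute. In comparison, the bounds of [12] lose an unspecified constant in the regret and a factor $K$ in the number of batches. Taking for $\pi$ the anytime KL-UCB-Switch policy [5] gives worst-case regret $O(\sqrt{KT})$, asymptotic regret at most $(1+3\varepsilon)c(\nu)\log T$, and $O(\log\log T)$ batches on every regular instance.

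A policy built for a structured class, or for a prior with restricted support, need not satisfy Assumption L. We now allow an additive loss and make no assumption on $\pi$. Call $f:[1,\infty)\to[0,\infty)$ a *budget* if it is nondecreasing, tends to infinity and is $O(\log t)$. Define
$$I_f(T)=\int_1^T\frac{dt}{t\,(1+f(t))}.$$

**Theorem 3.** *For every policy $\pi$, every budget $f$ and every $\varepsilon\in(0,1]$, the audited version of Algorithm 1 satisfies*
$$\mathbb E[R(T)]\le(1+2\varepsilon)\mathbb E[R^\pi(T)]+f(T)+1\tag{4}$$
*on every instance and for every $T$. On every regular instance, as $T\to\infty$,*
$$\mathbb E[B(T)]\le\big((1+\varepsilon)^5c(\nu)+o(1)\big)I_f(T)+\sum_{i\ge2}\log_{1+\varepsilon}\big(1+m_i(T)\big)+O(\log\log T).\tag{5}$$

**Theorem 4.** *For every regular instance $\nu$ there is a policy $\pi$, with zero regret on $\nu$, that has the following property. Let $f$ be a budget and $G\ge1$ a constant. If a batched policy satisfies*
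$$\mathbb E[R(T)]\le G\,\mathbb E[R^\pi(T)]+f(T)+G\tag{6}$$
*on every instance and for every $T$, then on $\nu$ it has $\mathbb E[B(T)]\ge(c(\nu)-o(1))\,I_f(T)$.*

Consider the policies with polylogarithmic regret on $\nu$. With $f(t)=\delta\log t$, for any $\delta>0$, all of them can be run in $O(\log\log T)$ batches. If $f(t)=o(\log t)$, the first term of (5) dominates. Since $\varepsilon$ is arbitrary, Theorems 3 and 4 then identify $c(\nu)$ as the optimal constant. For $f(t)=(\log t)^p$ with $0<p<1$, the trade-off reads
$$\text{additional regret}\times\text{batches}\ \sim\ \frac{c(\nu)}{1-p}\,\log T.$$
So a policy can avoid the Lai–Robbins bound in its regret, but the same constant reappears in the cost of batching it.

Theorem 4 applies to all batched policies, including those designed with full knowledge of $\pi$ and $\nu$. It also shows that Assumption L cannot be dropped from Theorem 2(b): without it, (2) may require $(\log T)^{1-o(1)}$ batches.

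Our last result concerns guarantees that are required only on a known class. Let $\Theta\subset(0,1)^K$ be any set of Bernoulli mean vectors, and let
$$D_i=\{\mu_i':\mu'\in\Theta,\ \text{arm } i\text{ is suboptimal under }\mu'\}.$$

**Theorem 5.** *Let $\mu\in\Theta$ have unique best arm 1, and let $D_1\ne\emptyset$.*

*(a) Suppose a batched policy has regret $O(T^\beta)$ on each instance in $\Theta$, for some $\beta<1$. Then $\mathbb E[B(T)]=\Omega(\log^*T)$ on $\mu$. If also $\mu_1\in D_1$ and its regret on $\mu$ is $O(\log T)$, then $\mathbb E[B(T)]=\Omega(\log\log T)$.*

*(b) There is a score, depending only on $\Theta$, with which Algorithm 1 satisfies (2) throughout $\Theta$. If $\mu_1$ lies outside the closure of $D_1$, then on $\mu$*
$$\mathbb E[B(T)]\le\sum_{i\ge2}\log_{1+\varepsilon}\big(1+m_i(T)\big)+O(\log^*T).$$

The condition in (b) is essentially the one under which Lattimore and Munos [18] obtain bounded regret. On such instances, bounded regret takes $\Theta(\log^*T)$ batches. When $\mu_1\in D_1$, logarithmic regret is unavoidable [6], and by Theorems 3 and 5(a) it takes $\Theta(\log\log T)$ batches. In particular, the order $\log\log T$ in Theorem 2 is optimal.

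We do not classify the case where $\mu_1$ is a limit point of $D_1$ that lies outside $D_1$. We also do not claim that (3) has the best dependence on $K$ and $\varepsilon$.

## 5 Technical Analysis

We draw in advance an infinite sequence of main rewards and an infinite sequence of side rewards for each arm. The main rewards and the seed of $\pi$ determine the entire simulated run. This run has the law of $\pi$ on $\nu$ and is **independent of the side rewards**. The scores affect when the simulation advances, but they do not affect what it does.

**Lemma 6.** *The following hold for any nonnegative scores.*

*(i) A batch that begins by time $T$ is triggered by a stall with simulated time at most $T$.*

*(ii) If $n<n'$ are the counts of consecutive stalls of arm $i$, and $V_i$ is the score used at the first, then $n'>(1+\varepsilon+\varepsilon V_i)n$. Hence arm $i$ stalls at most $1+\log_{1+\varepsilon}(1+N_i^\pi(T))$ times up to simulated time $T$.*

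*(iii) Suppose $V_i\le\bar V_i$ at all times, where $\bar V_i$ is a function of the side rewards with $\mathbb E[\bar V_i]\le1$. Then the expected number of main pulls of arm $i$ up to time $T$ is at most $(1+2\varepsilon)m_i(T)$.*

*Proof.* At most $T-1$ rewards have been observed before such a batch. So at most $T-1$ requests have been answered, which proves (i).

After the first stall in (ii), arm $i$ has at least $\lfloor(1+\varepsilon+\varepsilon V_i)n\rfloor$ main rewards. The integer $n'$ exceeds this number, which proves (ii).

By (i), the number of main pulls of arm $i$ up to time $T$ is at most $(1+\varepsilon+\varepsilon\bar V_i)N_i^\pi(T)$. The two factors are independent, which proves (iii). ∎

### 5.1 Proof of Theorem 1

Let $i$ be suboptimal. Hoeffding's inequality gives $\mathbb P(S_{i1}(h)>x)\le e^{-x^2/h}$ for $x\ge0$. Thus $\exp(S_{i1}(h)_+^2/(2h))$ exceeds $y\ge1$ with probability at most $y^{-2}$, and its mean is at most 2. Therefore
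$$V_i\le\bar V_i:=\sum_{h\ge1}\frac{\exp(S_{i1}(h)_+^2/(2h))}{2h(h+1)},\qquad \mathbb E[\bar V_i]\le1.$$
Lemma 6(iii) bounds the main pulls. By Lemma 6(i), there are at most $\varepsilon N_i^\pi(T)$ side pulls. Adding the two bounds gives (2). ∎

### 5.2 Proof of Theorem 2

Each batch corresponds to one stall. Part (a) follows from Lemma 6, the identity $\sum_iN_i^\pi(T)=T$, and concavity of the logarithm.

For (b), let $v(t)$ be the value of $V_1$ in (1) when $H_i=\lfloor\varepsilon N_i^\pi(t)\rfloor$ for all $i$. This is nondecreasing in $t$.

**Lemma 7.** *For every integer $t\ge t_0:=e^{10\Lambda/\rho}$, we have $\mathbb P(\varepsilon v(t)<2t^\rho)\le t^{-\rho}$.*

*Proof.* For $i\ge2$ put
$$x_i=\frac{(1-\beta)\log t}{2\kappa\Delta_i^2},\qquad h_i=\lfloor\varepsilon x_i\rfloor.$$
Since $t\ge t_0$, we have $x_i\le t/2$ and $\varepsilon x_i\ge1$. Hence
$$\frac{16\rho\log t}{\Delta_i^2}\le h_i\le\frac{\log t}{2\Delta^2}.$$

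The event $F_i=\{N_i^\pi(t)\le x_i\}$ depends on the main rewards of arm $i$ only through the first $\lfloor x_i\rfloor$. On $\nu^{(i)}$ it forces regret at least $\gamma t/2$, so its probability there is at most $2Gt^{\beta-1}/\gamma$. Changing the law of those $\lfloor x_i\rfloor$ rewards and applying the Cauchy–Schwarz inequality gives
$$\mathbb P(F_i)^2\le e^{\kappa\Delta_i^2x_i}\,\frac{2Gt^{\beta-1}}\gamma=\frac{2G}\gamma\,t^{-(1-\beta)/2}.$$
Markov's and Hoeffding's inequalities give
$$\mathbb P\big(N_1^\pi(t)<t/2\big)\le\frac{2Gt^{\beta-1}}\Delta,\qquad \mathbb P\big(S_{1i}(h_i)<h_i\Delta_i/2\big)\le e^{-h_i\Delta_i^2/4}\le t^{-4\rho}.$$
As $1-\beta\ge64\rho$, the union of all these events has probability at most $5e^\Lambda t^{-4\rho}\le t^{-\rho}$.

Outside this union, $\min(H_1,H_i)\ge h_i$ for each $i\ge2$. Keeping only the term $h=h_i$ in (1) yields
$$v(t)\ge\min_{i\ge2}\frac{e^{h_i\Delta_i^2/8}}{4h_i^2}\ge\frac{\Delta^4t^{2\rho}}{\log^2t}.$$
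Put $y=\rho\log t\ge10\Lambda$. Then $e^y/y^2\ge e^{y/2}\ge2e^{4\Lambda}\ge2/(\varepsilon\rho^2\Delta^4)$, which gives $\varepsilon v(t)\ge2t^\rho$. ∎

*Proof of (b).* Let $\tau\ge t_0$ be the least power of two such that $\varepsilon v(t)\ge2t^\rho$ for all powers of two $t\ge\tau$. By monotonicity, $\varepsilon v(t)\ge t^\rho$ for every $t\ge\tau$. For $2^j\ge t_0$, Lemma 7 gives
$$\mathbb P(\tau>2^j)\le\sum_{l\ge j}2^{-l\rho}\le(2/\rho)2^{-j\rho}.$$
Summing over $j$ shows that $\mathbb E[\log\tau]\le11\Lambda/\rho$. By Lemma 6(ii), the expected number of stalls of arm 1 before simulated time $\tau$ is at most $1+22\Lambda/(\varepsilon\rho)$.

Let the later stalls of arm 1 have simulated times $u_1<u_2<\cdots$ and counts $n_1<n_2<\cdots$. The side rewards that define $v(u_j)$ have all been observed before the stall at $u_{j+1}$. Since $u_j\ge n_j$, Lemma 6(ii) gives
$$n_{j+2}>\varepsilon v(u_j)\,n_{j+1}\ge n_j^{1+\rho}.$$
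Because $n_2\ge2$, at most $3+2\log_{1+\rho}\log_2T$ of these stalls occur by simulated time $T$. So the expected number of stalls of arm 1 is bounded by the last term of (3). Lemma 6(ii) and Jensen's inequality bound the stalls of the other arms by the first two terms. ∎

*Proof of (c).* We only need to improve the count for the suboptimal arms. Put $w_j=\lfloor\exp((1+\varepsilon)^{j/2})\rfloor$ and $a=\frac12\log(1+\varepsilon)$. Let $J$ be the least index with $w_J\ge T$, so that $J=a^{-1}\log\log T+O(1)$.

Let $E_j$ be the event that $N_i^\pi(w_{j+1})\le(1+\varepsilon)N_i^\pi(w_j)$ for all $i\ge2$. By hypothesis, $\mathbb P(E_j)\to1$. Each batch replenishes all arms. Hence on $E_j$ there is at most one stall of a suboptimal arm with simulated time in $(w_j,w_{j+1}]$.

On any event, arm $i$ stalls at most $1+\xi_{ij}/(2a)$ times in this interval, where
$$\xi_{ij}=\log\frac{1+N_i^\pi(w_{j+1})}{1+N_i^\pi(w_j)}\ge0.$$
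Telescoping and Jensen's inequality give
$$\sum_{j<J}\mathbb E[\xi_{ij}]\le\log(1+m_i(w_J))\le aJ+O(1).$$
Also $\xi_{ij}\to a$ in probability, so $\mathbb E[\xi_{ij}\mathbf 1_{E_j}]\ge a-o(1)$. Subtracting gives $\sum_{j<J}\mathbb E[\xi_{ij}\mathbf 1_{E_j^c}]=o(J)$. The expected number of stalls of suboptimal arms is therefore at most $J+o(J)$. Since $1/a\le4/\varepsilon\le1/\rho$, this proves (c). ∎

## A Outline

Appendix B states the published tools that we use. Appendix C defines the audited algorithm and proves Theorem 3. Appendices D and E prove Theorems 4 and 5. In Appendices C–E, unspecified constants may depend on the instance and on all fixed parameters, but not on time.

## B Technical Tools

**Hoeffding's bounds [7].** If $Y\in[0,1]$, then $\mathbb E[e^{r(Y-\mathbb EY)}]\le e^{r^2/8}$. A sum of $h$ independent variables, each with range of length $b$, exceeds its mean by $x$ with probability at most $e^{-2x^2/(hb^2)}$. The same bound holds for the lower tail.

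**The Dvoretzky–Kiefer–Wolfowitz inequality [20].** The empirical distribution function of $p$ independent samples is uniformly within $z$ of the true one, except with probability $2e^{-2pz^2}$. On that event, integration by parts shows that the empirical and true means of every continuous monotone $\varphi$ on $[0,1]$ differ by at most $z|\varphi(1)-\varphi(0)|$.

**Ville's inequality (see [23]).** A nonnegative supermartingale that starts at 1 ever reaches $y$ with probability at most $1/y$.

**Duality [8].** For $x\in(0,1)$,
$$d(P,x)=\max_{0\le\lambda\le1}\int\varphi_{\lambda,x}\,dP,\qquad \varphi_{\lambda,x}(y)=\log\Big(1+\lambda\frac{x-y}{1-x}\Big).$$
The integral is concave in $\lambda$ and vanishes at $\lambda=0$. Hence, for $r\in(0,1)$,
$$(1-r)\,d(P,x)\le\max_{0\le\lambda\le1-r}\int\varphi_{\lambda,x}\,dP\le d(P,x).\tag{7}$$
The function $d(P,\cdot)$ is convex and finite on $(0,1)$, so it is continuous there. Pinsker's inequality gives $d(P,x)\ge2(x-\int y\,dP)_+^2$.

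## C Proof of Theorem 3

### C.1 Audits

An *audit of price* $s\ge\max(2^{10},5K^2)$ consists of at most two batches of fresh side pulls. It returns numbers $X_1,\dots,X_K$. Put $r=s^{-1/10}\le1/2$ and $p=\lceil\sqrt s\rceil$.

1. **Pilot.** Pull each arm $p$ times, obtaining empirical distributions $\hat\nu_i$ with means $\hat\mu_i$. Let $a$ maximize $\hat\mu_i$, and put $\hat\Delta_i=\hat\mu_a-\hat\mu_i$ and $x=\hat\mu_a-3r$. If $\hat\Delta_i\le4r$ for some $i\ne a$, stop and return $X_i=1$ for all $i$.

2. **Test.** For $i\ne a$, let $\hat d_i=\max_{0\le\lambda\le1-r}\int\varphi_{\lambda,x}\,d\hat\nu_i$, and let $\varphi_i$ be a maximizing function. Put $\varphi_a(y)=r(y-x-r)$ and
$$L=\frac{s-Kp}{\sum_{i\ne a}(\hat\Delta_i+r)/\hat d_i}.$$
Pull each arm $i\ne a$ another $h_i=\lfloor L/\hat d_i\rfloor$ times, and pull arm $a$ another $h_a=\lceil L/r^2\rceil$ times. Let $\Phi_i$ be the sum of $\varphi_i$ over these new rewards of arm $i$. Return $X_a=\exp(\min_i\Phi_i)$, and $X_i=1$ for $i\ne a$.

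**Lemma 8.** *An audit has the following properties.*

*(i) It makes at most $s^2$ pulls, and $|\log X_i|\le s^3$ for all $i$.*

*(ii) Its regret is at most $s$, except with probability $2K\exp(-2s^{1/10})$.*

*(iii) If arm $i$ is suboptimal, then $\mathbb E[X_i]\le1$.*

*(iv) On a regular instance, $\log X_1\ge s/((1+\varepsilon)c(\nu))$, except with probability $O(\exp(-s^{1/10}))$.*

*Proof.* (i) If the test is reached, then $0<x\le1-3r$. For $i\ne a$, the argument of the logarithm in $\varphi_i$ lies in $[r,1/r]$. So $|\varphi_i|\le1/r$ for all $i$. Since $x-\hat\mu_i>r$, (7) and Pinsker's inequality give $r^2\le\hat d_i\le1/r$. It follows that $L\le s/r^2$, $\sum_{i\ne a}h_i\le s/r$ and $h_a\le s/r^4+1$. Together with $Kp<s$, these bounds prove (i).

(ii) Call the pilot *accurate* if every empirical distribution function is uniformly within $r^2$ of the true one. This fails with probability at most $2Ke^{-2pr^4}\le2K\exp(-2s^{1/10})$. If an accurate pilot is followed by a test, then $a$ is the best arm and $\Delta_i\le\hat\Delta_i+r$. The regret is then at most
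$$Kp+\sum_{i\ne a}(\hat\Delta_i+r)\frac{L}{\hat d_i}=s.$$
If there is no test, the regret is at most $Kp<s$.

(iii) Condition on the pilot. We may assume that $a=i$ and that the test is reached, since otherwise $X_i=1$. If $\mu_i\le x$, Hoeffding's bound gives $\mathbb E[e^{\Phi_i}]\le1$. Otherwise $\mu_1>x$. In that case $\int e^{\varphi_1}d\nu_1\le1$, so $\mathbb E[e^{\Phi_1}]\le1$. As $X_i\le\min(e^{\Phi_i},e^{\Phi_1})$, the claim follows.

(iv) Let $s\to\infty$ and condition on an accurate pilot. All estimates below are uniform over such pilots. For large $s$, the test is reached with $a=1$, and $x\to\mu_1$. The empirical and true means of each $\varphi_{\lambda,x}$ with $\lambda\le1-r$ differ by at most $2r$. By (7) and continuity, $\hat d_i\to d(\nu_i,\mu_1)$. Hence $L/s\to1/c(\nu)$, and $h_i=\Theta(s)$ for $i\ge2$.

For $i\ge2$, the terms of $\Phi_i$ have mean at least $\hat d_i-2r$ and range of length at most $2/r$. Thus
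$$\Phi_i\ge h_i(\hat d_i-3r)=(1-o(1))L,$$
except with probability $e^{-h_ir^4/2}=e^{-\Theta(s^{3/5})}$. The terms of $\Phi_1$ have mean at least $r(2r-r^2)\ge3r^2/2$ and range of length $r$. Thus $\Phi_1\ge h_1r^2\ge L$, except with probability $e^{-L/2}$. This proves (iv). ∎

### C.2 The Audited Algorithm and Its Regret

Let $s_k=s_1(1+\varepsilon)^{k-1}$. Choose $s_1\ge\max(2^{10},5K^2)$, depending only on $K$ and $\varepsilon$, so large that
$$\sum_k2Ks_k^2\exp(-2s_k^{1/10})\le1.\tag{8}$$
Let $k(t)$ be the largest $k\ge0$ with $s_1+\dots+s_k\le f(t)$.

The audited algorithm omits the side pulls in Step 3 of Algorithm 1. In Step 2, at simulated time $t$, it runs those audits of prices $s_1,\dots,s_{k(t)}$ that have not yet been run. Writing $X_{i,k}$ for the outputs of audit $k$, it uses the scores
$$V_i=\frac\varepsilon{1+\varepsilon}\Big(\prod_{k\le k(t)}X_{i,k}\Big)^{1/(1+\varepsilon)}.$$

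We give each audit its own side sequences. The audits are then independent of one another and of the simulated run, and Lemma 6 holds with the same proof.

For a suboptimal arm $i$, the products $\prod_{k\le l}X_{i,k}$ form a supermartingale by Lemma 8(iii). By Ville's inequality, the supremum $\bar V_i$ of its scores satisfies
$$\mathbb E[\bar V_i]\le\frac\varepsilon{1+\varepsilon}\Big(1+\int_1^\infty y^{-1-\varepsilon}dy\Big)=1.$$
So the main pulls have expected regret at most $(1+2\varepsilon)\mathbb E[R^\pi(T)]$. Only audits $1,\dots,k(T)$ can begin by time $T$. By Lemma 8(i), Lemma 8(ii) and (8), their total expected regret is at most $f(T)+1$. This proves (4).

### C.3 The Number of Batches

The audits use at most $2k(T)=O(\log\log T)$ batches. Lemma 6(ii) bounds the stalls of suboptimal arms as before. It remains to count the stalls of arm 1.

Write $c=c(\nu)$. By Lemma 8(i) and (iv), the variable
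$$Z_0=\sum_k\Big(\frac{s_k}{(1+\varepsilon)c}-\log X_{1,k}\Big)_+$$
has finite mean. The maximality of $k(t)$ gives $s_1+\dots+s_{k(t)}\ge(f(t)-s_1)/(1+\varepsilon)$. Hence at simulated time $t$,
$$\log(\varepsilon V_1)\ge\frac{f(t)}{(1+\varepsilon)^3c}-Z_0-O(1).$$

Put $g(u)=(1+f(e^u))/((1+\varepsilon)^4c)$. Let $u<u'$ be the logarithms of the counts of two consecutive stalls of arm 1. The simulated time of the first is at least $e^u$, so Lemma 6(ii) gives
$$u'-u\ge\max\{\log(1+\varepsilon),\ (1+\varepsilon)g(u)-\varepsilon Z\},\tag{9}$$
where $Z=(Z_0+O(1))/\varepsilon$ has finite mean.

Let $U=\inf\{u\ge0:g(u)\ge Z\}$. By (9), at most $1+\min(U,\log T)/\log(1+\varepsilon)$ stalls have $u\le\min(U,\log T)$. Since $g\to\infty$ and $\mathbb E[Z]<\infty$, we have $\mathbb P(Z>g(u))=o(1/g(u))$. Also $I_f(T)\to\infty$. Therefore
$$\mathbb E[\min(U,\log T)]\le\int_0^{\log T}\mathbb P(Z>g(u))\,du=o(I_f(T)).$$

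If $u>U$, then (9) gives $u'\ge u+g(u)$. Consider such a step with $u'\le\log T$. There are two cases.

- If $g(u+g(u))\le(1+\varepsilon)g(u)$, then $\int_u^{u'}dw/g(w)\ge1/(1+\varepsilon)$.
- Otherwise $g(u')>(1+\varepsilon)g(u)$. This happens at most $\log_{1+\varepsilon}(g(\log T)/g(0))=O(\log\log T)$ times.

The number of stalls with $U<u\le\log T$ is thus at most
$$(1+\varepsilon)\int_0^{\log T}\frac{du}{g(u)}+O(\log\log T)=(1+\varepsilon)^5c\,I_f(T)+O(\log\log T).$$
This proves (5). ∎

## D Proof of Theorem 4

Choose distinct points $y_2,\dots,y_K\in[0,1]$ that are not atoms of $\nu_1$. The policy $\pi$ plays arm 1 until it sees a reward equal to some $y_i$, and then plays arm $i$ forever. Its regret on $\nu$ is zero. Fix a batched policy that satisfies (6). Write $c=c(\nu)$ and $d_i=d(\nu_i,\mu_1)$, and fix $\eta\in(0,1)$.

**Alternative instances.** By continuity of $d(\nu_i,\cdot)$, there are an integer $n_0\ge2$ and distributions $Q_i$ with mean at least $\mu_1+2/n_0$ and $\mathrm{KL}(\nu_i,Q_i)\le(1+\eta)d_i$. For $n\ge n_0$, obtain $\nu^{i,n}$ from $\nu$ by replacing $\nu_i$ with $Q_i$ and $\nu_1$ with $(1-1/n)\nu_1+\delta_{y_i}/n$.

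On $\nu^{i,n}$, arm $i$ is best, arm 1 has gap at least $1/n_0$, and $\pi$ has expected regret at most $n$. By (6),
$$\mathbb E_{\nu^{i,n}}[N_1(u)]\le n_0(Gn+f(u)+G)\qquad\text{for all }u\ge1.\tag{10}$$

Let $W_i(s)$ be the sum of $\log(d\nu_i/dQ_i)$ over the rewards of arm $i$ up to time $s$. By the strong law of large numbers, there is a variable $Z$, almost surely finite under $\nu$, such that
$$W_i(s)\le(1+\eta)^2d_iN_i(s)+Z\qquad\text{for all }i\ge2\text{ and all }s.\tag{11}$$

**A long batch requires evidence.** For integers $j\ge0$ and $l\ge1$, let $F_{ijl}$ be the event that some end point $s$ has all of the following properties:

- $\lfloor\log\max(s,1)\rfloor=j$ and $W_i(s)\le(1-\eta)l$;
- the next end point is at least $e^{j+l}$;
- $N_1(e^{j+l})\ge e^{j+l}/2$.

At most one $s$ can have these properties. Whether a given $s$ has them is determined by the seed and the first $s$ rewards, because the actions of the next batch are fixed at time $s$.

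Take $n=n_0\lceil e^{j+1}\rceil$. On $F_{ijl}$, the likelihood ratio of $\nu^{i,n}$ to $\nu$ for the first $s$ rewards is at least
$$(1-1/n)^se^{-W_i(s)}\ge\tfrac14e^{-(1-\eta)l}.$$
Summing over $s$, and then using Markov's inequality, (10) and $f(u)=O(\log u)$, we get
$$\mathbb P_\nu(F_{ijl})\le4e^{(1-\eta)l}\,\mathbb P_{\nu^{i,n}}\big(N_1(e^{j+l})\ge e^{j+l}/2\big)\le C(1+l)e^{-\eta l},\tag{12}$$
where $C$ does not depend on $j$ or $l$.

**The length of a typical batch.** From now on we work under $\nu$. For real $t>1$, let $t^-<t\le t^+$ be the neighboring end points, and put $\ell(t)=\log(t^+/\max(t^-,1))$. Let $b=(1+\eta)^2/(1-\eta)$. We claim that there is a constant $x$ such that, for all large $t$,
$$\mathbb P\big(\ell(t)\le x+bR(t)/c\big)\ge1-\eta.\tag{13}$$

Let $x\ge2$, and suppose that
$$\ell(t)>x+bR(t)/c,\qquad Z\le(1-\eta)(x-1),\qquad N_1(u)\ge u/2\ \text{ for all }u\ge t/e.\tag{14}$$
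Choose $i\ge2$ to minimize $d_iN_i(t^-)$. The definition of $c$ gives $d_iN_i(t^-)\le R(t)/c$. Put $j=\lfloor\log\max(t^-,1)\rfloor$ and $l=\lfloor\log t^+\rfloor-j$. Then $l>\ell(t)-1$, so (11) gives $W_i(t^-)\le(1-\eta)l$. Also $t/e\le e^{j+l}\le t^+$. Hence $F_{ijl}$ occurs.

Here $l>x-1$ and $\log t-l-1<j\le\log t$, so there are at most $l+1$ choices of $j$ for each $l$. By (12), the event (14) has probability at most
$$CK\sum_{l>x-1}(1+l)^2e^{-\eta l}.$$
This bound and $\mathbb P(Z>(1-\eta)(x-1))$ both tend to zero as $x\to\infty$.

Finally, $\mathbb E[R(u)]=O(\log u)$ by (6). By Markov's inequality, the probability that $N_1(u)<u/2$ for some $u\in[2^k,2^{k+1}]$ is $O(k2^{-k})$. So the third condition in (14) holds with probability tending to one as $t\to\infty$. This proves (13).

**Counting batches.** Let $E$ be the event in (13), and let $Y=x+bR(t)/c$. The Cauchy–Schwarz inequality and (6) give, for all large $t$,
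$$\mathbb E\Big[\frac1{\ell(t)}\Big]\ge\mathbb E\Big[\frac{\mathbf 1_E}Y\Big]\ge\frac{\mathbb P(E)^2}{\mathbb E[Y]}\ge\frac{(1-\eta)^2}{x+b(f(t)+G)/c}.$$
Each batch contributes at most one to $\int_1^Tdt/(t\ell(t))$, so this integral is at most $B(T)$. Since $f\to\infty$ and $I_f\to\infty$,
$$\liminf_{T\to\infty}\frac{\mathbb E[B(T)]}{I_f(T)}\ge\frac{(1-\eta)^2}{b}\,c.$$
Letting $\eta\to0$ completes the proof. ∎

## E Proof of Theorem 5

**Part (a).** Choose $\mu'\in\Theta$ under which arm 1 is suboptimal. If $\mu_1\in D_1$, choose it with $\mu_1'=\mu_1$. The likelihood ratio of $\mu$ to $\mu'$ for a single reward is at most some constant $\Gamma\ge1$.

For integers $t<u$ and a number $M$, let $F$ be the event that

- no batch ends in $(t,u)$;
- at most $M$ of the first $t$ pulls go to arms with $\mu_i\ne\mu_i'$;
- $N_1(u)\ge u/2$.

This event is determined by the seed and the first $t$ rewards. Therefore
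$$\mathbb P_\mu(F)\le\Gamma^M\,\mathbb P_{\mu'}(F)=O(\Gamma^Mu^{\beta-1}).$$
We also have $\mathbb P_\mu(N_1(u)<u/2)=O(u^{\beta-1})$.

First take $M=t$ and $u=\lceil e^{Ct}\rceil$, with $C$ large. Under $\mu$, a batch then ends in $(t,u)$ with probability tending to one as $t\to\infty$. There are $\Omega(\log^*T)$ disjoint intervals of this form below $T$, which proves the first claim.

For the second claim, only suboptimal arms have $\mu_i\ne\mu_i'$. By Markov's inequality, the second condition in $F$ holds with probability at least $3/4$ when $M=C_1\log t$ and $C_1$ is large. Take $u=t^{C_2}$ for a sufficiently large integer $C_2$. A batch then ends in $(t,u)$ with probability at least $1/2$ for all large $t$. There are $\Omega(\log\log T)$ disjoint intervals of this form below $T$.

**Part (b).** Let $\bar Y_i(h)$ be the average of the first $h$ side rewards of arm $i$. Replace (1) by
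$$V_i=\sum_{h=1}^{H_i}\frac{\exp\big(h\,\mathrm{dist}(\bar Y_i(h),D_i)^2\big)}{3h(h+1)},$$
where the distance to the empty set is taken to be 1.

If arm $i$ is suboptimal on an instance in $\Theta$, its mean belongs to $D_i$. The distance is then at most the deviation of $\bar Y_i(h)$ from that mean. By Hoeffding's inequality, each numerator exceeds $y\ge1$ with probability at most $2y^{-2}$, so it has mean at most 3. The infinite sum therefore has mean at most one, and (2) follows as in Section 5.1.

Now let $2\delta=\mathrm{dist}(\mu_1,D_1)>0$. Let $H$ be the last $h$ with $|\bar Y_1(h)-\mu_1|>\delta$, or zero if there is none. Hoeffding's inequality gives $\mathbb E[H]<\infty$.

Let $n_1<n_2<\cdots$ be the counts of the stalls of arm 1. The score at stall $j+1$ uses at least $\lfloor\varepsilon n_j\rfloor$ side rewards of arm 1. By Lemma 6(ii), for a sufficiently large constant $C$,
$$n_{j+2}\ge\exp(\varepsilon\delta^2n_j/2)\qquad\text{whenever }n_j\ge C+H/\varepsilon.$$
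The expected number of stalls below this threshold is finite. Above it, there are $O(\log^*T)$ stalls with count at most $T$. Lemma 6(ii) and Jensen's inequality bound the stalls of the other arms, which completes the proof. ∎
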